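# A Short Proof of the Likelihood Ratio Gradient Formula for Finite-State Continuous-Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Nakayama, Goyal and Glynn that derivative and expectation may be interchanged in likelihood ratio gradient estimation. The setting is a finite-state continuous-time Markov chain with a differentiable generator, observed up to a random time whose jump count has a finite exponential moment. The performance measure is an indicator or the integral of a differentiable reward rate. We move the parameter outside the expectation, after which the theorem follows from the chain rule. The only estimates needed are a union bound and a bound on the exponential series. The argument is self-contained, and it uses the hypotheses only at the parameter value being simulated.

KEYWORDS: likelihood ratios, gradient estimators, continuous-time Markov chains, exponential families.

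## 1 Introduction

This paper gives a new proof of Theorem 1 of Nakayama, Goyal and Glynn [7], the result on which their gradient estimators for highly dependable systems rest. All numbering and comments concerning [7] refer to the 1990 technical report. Our contributions, and their relation to earlier work, are as follows:

1. The interchange of derivative and expectation is commonly justified by finding an integrable random variable that dominates the difference quotients. This is the method of [7], and of Wang and Rathinam [10] for reaction networks over a fixed horizon. (See [4], [5] and [8] for other sufficient conditions.) On a finite state space, no such variable need be constructed. The parameter enters only through finitely many deterministic coefficients, and these can be differentiated outside the expectation.

2. The longest step in [7] is to show that the dominating variable is integrable. The only integrability fact needed here is that an exponential moment for the number of jumps gives one for the elapsed time. We obtain it from a union bound. This also repairs a step of [7] (see Section 3.1).

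3. The shorter proof loses no generality. We require a finite state space without absorbing states, differentiability of the rates and rewards at the nominal parameter value, and an exponential moment for the jump count at that value. These conditions follow from the assumptions of [7]. Indicators may also be replaced by arbitrary square-integrable random variables that do not depend on the parameter.

The tools are classical. The exponential form of the likelihood in terms of transition counts and occupation times appears in Albert [1] and Billingsley [2], and Stefanov [9] exploits it for stopped chains. Differentiating a Laplace transform by means of the exponential series is a standard device for exponential families (see [6], Chapter 2). The tail estimate is the usual Chernoff bound. What we add is the observation that these devices suffice for the whole theorem. No result from these sources, or from [7], is used in its proof.

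Section 2 fixes the notation. Section 3 presents the gradient formula and compares the two proofs, and Section 4 applies the formula to steady-state measures. Section 5 summarizes. The assumptions, the theorem and its complete proof are in the Appendix.

## 2 Problem Setting

### 2.1 Markovian Model

Let $\mathbf Y=\{Y_s:s\ge0\}$ be a continuous-time Markov chain with a finite state space $E$ and a fixed initial state. Its generator $Q(\theta)=\{q(\theta,i,j)\}$ depends on a parameter $\theta$ in an open set $\Theta\subset\mathbb R$. Write $q(\theta,i)=-q(\theta,i,i)$.

Let $\mathbf X=\{X_k:k\ge0\}$ be the embedded chain and $t_k$ the holding time in $X_k$. Given $\mathbf X$, the $t_k$ are independent exponential variables with rates $q(\theta,X_k)$. Put

$$T_0=0,\qquad T_n=t_0+\cdots+t_{n-1},\qquad N(t)=\sup\{n\ge 0:T_n\le t\}.$$

The chain is observed up to a random time $T$. We abbreviate $N(T)$ to $N$, so that $T_N\le T<T_{N+1}$ when $N$ is finite.

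We fix $\theta_0\in\Theta$. The symbols $\mathbb P$ and $\mathbb E$ without a subscript refer to $\theta_0$. A prime denotes a derivative in $\theta$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Performance Measures

The measures treated in [7] have the form $r(\theta)=\mathbb E_\theta Z(\theta)$, where

$$Z(\theta)=1_S\qquad\text{or}\qquad Z(\theta)=\int_0^T f(\theta,Y_s)\,ds .$$

Here $S$ is an event and $f$ is a reward rate. Reliability is of the first kind, and expected interval availability is of the second.

## 3 Differentiating Transient Performance Measures

Let $m$ denote either $N$ or $N+1$, and define

$$d\mu(T,\theta)=\left[\prod_{k=0}^{m-1}q(\theta,X_k,X_{k+1})\,e^{-q(\theta,X_k)t_k}\right]e^{-q(\theta,X_m)(T-T_N)},\qquad L(T,\theta,\theta_0)=\frac{d\mu(T,\theta)}{d\mu(T,\theta_0)}. \tag{3.1}$$

The choice $m=N+1$ gives the expression printed in [7]. The choice $m=N$ gives the usual likelihood of the path on $[0,T]$. Our proof covers both at once.

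Differentiating along a fixed sample path gives

$$L'(T,\theta_0,\theta_0)=\sum_{k=0}^{m-1}\left[\frac{q'(\theta_0,X_k,X_{k+1})}{q(\theta_0,X_k,X_{k+1})}-q'(\theta_0,X_k)t_k\right]-q'(\theta_0,X_m)(T-T_N).$$

For $m=N+1$ this is Equation 3.4 of [7], because each jump rate is the product of a total rate and a transition probability. The formula to be proved is

$$\frac{d}{d\theta}\,\mathbb E\big[Z(\theta)L(T,\theta,\theta_0)\big]\Big|_{\theta=\theta_0}=\mathbb E\,Z'(\theta_0)+\mathbb E\big[Z(\theta_0)L'(T,\theta_0,\theta_0)\big]. \tag{3.2}$$

It is established as Theorem 1 in the Appendix. Under the assumptions of [7], with $m=N$ and $Z(\theta)$ determined by the path up to $T$, the standard change of measure identifies the left side with $r'(\theta_0)$.

The idea is to write $L(T,\theta,\theta_0)=e^{\eta(\theta)\cdot U}$ and $Z(\theta)=a(\theta)\cdot V$. The vectors $\eta(\theta)$ and $a(\theta)$ are deterministic, while the random vectors $U$ and $V$ do not involve $\theta$. The expectation on the left of Equation 3.2 is then $a(\theta)\cdot\Phi(\eta(\theta))$ for the single function $\Phi(u)=\mathbb E[Ve^{u\cdot U}]$. It remains only to differentiate $\Phi$ at the origin.

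### 3.1 Comparison with the Earlier Proof

The proof in [7] begins with a moment lemma for $Z$ and $Z'$. It applies the mean value theorem and introduces six suprema over a neighborhood of $\theta_0$. From these it builds a dominating variable with polynomial and exponential factors. It then bounds the moment generating function of a random sum of holding times and separates the factors by repeated use of the Schwarz inequality. A second domination is needed for the term containing $Z'$.

Of these steps, only the exponential moment of the random sum remains here, and it is obtained differently. In [7] it is computed by conditioning on $\mathbf X$ and factoring over the holding times. That computation is valid when $\mathbf X$ determines $N(T)$, as it does for hitting times, but not for every stopping time allowed there.

For example, take two states with both rates equal to 1, and let $T=t>0$ be constant. For $0<z<1$, the memoryless property gives

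$$\mathbb E\,e^{zT_{N+2}}=e^{zt}(1-z)^{-2},$$

whereas factoring gives $e^{zt/(1-z)}(1-z)^{-2}$. The finiteness asserted in [7] is nevertheless correct. It follows from our Lemma 1, which permits any dependence between the number of terms and the holding times.

## 4 Differentiating Steady-State Performance Measures

Suppose that the assumptions of [7] hold. Take $m=N$, and let $T$ be the first return time to the initial state. Return times of a finite irreducible discrete-time chain have geometric tails, so $N(T)$ has an exponential moment.

The long-run average reward is given by the regenerative ratio formula [3]:

$$r(\theta)=\frac{\mathbb E_\theta\int_0^Tf(\theta,Y_s)\,ds}{\mathbb E_\theta T}.$$

Equation 3.2 applies to the numerator and, with $f\equiv1$, to the denominator. The quotient rule then gives the steady-state gradient formula, Equation 4.1 of [7]. The central limit theorem for the resulting estimator (Theorem 3 of [7]) requires finite second moments, which are supplied by Corollary 1 in the Appendix.

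## 5 Summary and Directions for Future Work

For a finite-state chain whose jump count has an exponential moment, the likelihood ratio gradient formula reduces to the chain rule applied to one Laplace transform. Two extensions would need further ideas:

1. infinite state spaces, where the vector $U$ is infinite-dimensional and the rates need not be bounded away from zero;
2. general holding time distributions, where the log-likelihood need not be linear in finitely many statistics.

## 6 Appendix

We work under three assumptions.

**B1.** $E$ is finite, $q(\theta_0,i)>0$ for all $i\in E$, and $Q(\cdot)$ is differentiable at $\theta_0$.

**B2.** $T\ge 0$ is a random time with $\mathbb E\,e^{zN(T)}<\infty$ for some $z>0$.

**B3.** One of the following holds:

1. $Z(\theta)=Z$ does not depend on $\theta$, and $\mathbb EZ^2<\infty$.
2. $Z(\theta)=\int_0^{\tilde T}f(\theta,Y_s)\,ds$, where each $f(\cdot,i)$ is differentiable at $\theta_0$ and $\tilde T$ is a random time satisfying B2 (for instance, $\tilde T=T$).

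These are consequences of assumptions A1–A8 of [7]:

- A1–A3 require a finite state space, a continuously differentiable generator and an irreducible embedded chain. They give B1.
- A5 requires a positive stopping time whose jump count has a moment generating function near zero under every $\theta$. It gives B2.
- A6–A8 require $Z(\theta)$ to be an indicator, or an integral up to such a stopping time with $f$ and $f'$ bounded. They give B3.

Assumption A4, that the set of possible transitions does not vary with $\theta$, is not needed for the interchange. Thus Theorem 1 below contains Theorem 1 of [7].

**Lemma 1** *Suppose B1 holds. Let $K$ be any positive integer-valued random variable with $\mathbb E\,e^{zK}<\infty$ for some $z>0$. Then $\mathbb E\,e^{\varepsilon(K+T_K)}<\infty$ for some $\varepsilon>0$.*

**Proof.** Let $b=\min_i q(\theta_0,i)>0$. Given $\mathbf X$, the $t_k$ are independent exponentials with rates at least $b$. Hence $\mathbb E\,e^{bT_n/2}\le2^n$ for each fixed $n$.

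If $K\le n$ and $T_n\le 2n/b$, then $K+T_K\le(1+2/b)n$. By Markov's inequality,

$$\mathbb P\{K+T_K>(1+2/b)n\}\le\mathbb P\{K>n\}+\mathbb P\{T_n>2n/b\}\le e^{-zn}\,\mathbb E\,e^{zK}+(2/e)^n .$$

So $K+T_K$ has a geometrically decaying tail, and therefore an exponential moment. ∎

**Theorem 1** *Suppose B1–B3 hold, and let $L$ be defined by Equation 3.1 with $m=N$ or $m=N+1$. Then $Z(\theta)L(T,\theta,\theta_0)$ is integrable for $\theta$ near $\theta_0$, and*

$$\frac{d}{d\theta}\,\mathbb E\big[Z(\theta)L(T,\theta,\theta_0)\big]\Big|_{\theta=\theta_0}=\mathbb E\,Z'(\theta_0)+\mathbb E\big[Z(\theta_0)L'(T,\theta_0,\theta_0)\big].$$

**Proof.** We first separate the parameter from the path. Let $\Gamma=\{(i,j):i\ne j,\ q(\theta_0,i,j)>0\}$. Almost surely, every jump lies in $\Gamma$. Collecting like factors in Equation 3.1 gives

$$d\mu(T,\theta)=\prod_{(i,j)\in\Gamma}q(\theta,i,j)^{n_{ij}}\prod_{i\in E}e^{-q(\theta,i)s_i},$$

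where the $n_{ij}\ge0$ sum to $m$, the $s_i\ge0$ sum to $T_m+T-T_N$, and none of them involves $\theta$. Thus, for $\theta$ near $\theta_0$, we have $L(T,\theta,\theta_0)=e^{\eta(\theta)\cdot U}$ with

$$U=\big((n_{ij})_{\Gamma},\,(s_i)_{E}\big),\qquad \eta(\theta)=\left(\Big(\log\frac{q(\theta,i,j)}{q(\theta_0,i,j)}\Big)_{\Gamma},\ \big(q(\theta_0,i)-q(\theta,i)\big)_{E}\right).$$

Also $Z(\theta)=a(\theta)\cdot V$. In case 1 of B3, take $a=1$ and $V=Z$. In case 2, take $a_i(\theta)=f(\theta,i)$, and let $V_i$ be the time spent in state $i$ during $[0,\tilde T]$. Both $a$ and $\eta$ are differentiable at $\theta_0$, and $\eta(\theta_0)=0$.

Since $|U|\le N+1+2T_{N+1}$, Lemma 1 with $K=N+1$ gives a $\delta>0$ for which $\mathbb E\,e^{2\delta|U|}<\infty$. Moreover, $\mathbb E|V|^2<\infty$. This is assumed in case 1, and in case 2 it follows from Lemma 1 because $|V|\le\tilde T<T_{N(\tilde T)+1}$. Therefore

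$$C:=\mathbb E\big[|V|e^{\delta|U|}\big]\le\mathbb E|V|^2+\mathbb E\,e^{2\delta|U|}<\infty .$$

In particular, $|V||U|$ is integrable, and $\Phi(u)=\mathbb E[Ve^{u\cdot U}]$ is well defined for $|u|\le\delta$.

For such $u$, the exponential series gives

$$|e^{u\cdot U}-1-u\cdot U|\le\sum_{k\ge2}\frac{|u|^k|U|^k}{k!}\le\frac{|u|^2}{\delta^2}\,e^{\delta|U|}.$$

Multiplying by $|V|$ and taking expectations, we obtain

$$\big|\Phi(u)-\Phi(0)-\mathbb E[(u\cdot U)V]\big|\le C|u|^2/\delta^2 .$$

So $\Phi$ is differentiable at $0$, with derivative $u\mapsto\mathbb E[(u\cdot U)V]$.

For $\theta$ near $\theta_0$ we have $|\eta(\theta)|\le\delta$. Hence $Z(\theta)L(T,\theta,\theta_0)$ is integrable, with expectation $a(\theta)\cdot\Phi(\eta(\theta))$. By the product and chain rules, the derivative of this expression at $\theta_0$ is

$$\mathbb E\big[a'(\theta_0)\cdot V\big]+\mathbb E\big[(a(\theta_0)\cdot V)\,(\eta'(\theta_0)\cdot U)\big].$$

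Since $a'(\theta_0)\cdot V=Z'(\theta_0)$, $a(\theta_0)\cdot V=Z(\theta_0)$ and $\eta'(\theta_0)\cdot U=L'(T,\theta_0,\theta_0)$, this is the stated formula. ∎

The same representation gives the moments mentioned in Section 4.

**Corollary 1** *Suppose B1–B3 hold, with $Z$ bounded in case 1 of B3. Then every polynomial in $T$, $Z(\theta_0)$, $Z'(\theta_0)$ and $L'(T,\theta_0,\theta_0)$ has finite moments of all orders.*

**Proof.** Each of the four variables is bounded in absolute value by a constant multiple of $T_{N+1}+|U|+|V|$. Each of these three terms has an exponential moment, by Lemma 1 or by boundedness. ∎
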